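\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6in,9in}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\sym}{\mathsf{SYM}^+}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\cC}{\mathcal{C}}

\title{Distribution-Free Agnostic Learning with Nontrivial Savings:\\ Algorithms, Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Karchmer (2023) showed that functions with cheap $k$-party number-on-forehead (NOF) protocols can be agnostically learned in less than $2^n$ time, given membership queries and a product distribution over examples. He left open whether these two requirements can be removed. We remove both, and we locate the limit of the method.
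\begin{itemize}
\item Functions with cost-$c$ protocols under all partitions are agnostically learnable to excess error $\varepsilon$, from \emph{random examples} and under \emph{every distribution}, in time
\[2^{\,n-n/(2^k-1)+O(2^k(c+\log(1/\varepsilon)))}\,\poly(n).\]
This covers circuits of $n^{0.99}$ polynomial threshold gates, of degree up to $\log^{0.99}n$ and with arbitrary weights.
\item For predictors that are low-degree polynomials in the labels, savings $n/(2^k-1)$ is within a factor of two of the best obtainable from any one partition. The same $2^k$ loss is inherent in sum-of-squares proofs: for \emph{every} function, degree-$D$ sum-of-squares fails to prove a $k$-party lower bound above $16n/2^k+2k(k+\log D)$. So the $\log n$ barrier of multiparty communication holds unconditionally for this proof system.
\end{itemize}
We also obtain deterministic compression, and deterministic learning in the mistake-bound model of Servedio and Tan (2017). All our algorithms come from one online data structure, which carries out the Cauchy--Schwarz argument of Babai, Nisan and Szegedy on the examples as they arrive.
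\end{abstract}

\section{Introduction}

An \emph{agnostic} learner receives labelled examples from an unknown source. It must predict almost as well as the best member of a fixed \emph{touchstone class}. Over $\cube$, about $2^n$ examples always suffice, because the learner can then treat each point separately. For expressive touchstone classes, even a modest improvement is hard to find. Following Servedio and Tan \cite{ST}, we say that an algorithm running in time $2^{n-s}$ has \emph{savings} $s$.

Karchmer \cite{K} obtained savings of roughly $n/k$ for functions with cheap $k$-party NOF protocols, and hence for circuits with few threshold or symmetric gates. His algorithms relax agnostic learning in two further ways. They make membership queries, and they need the examples to be uniform, or a product of $k$ independent blocks. He proposed arbitrary distributions as a goal for future work, observing that queries would then be unnecessary by \cite{Fel}.

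We reach that goal for all of his touchstone classes. The savings become about $n/2^k$, which is still linear in $n$ for every fixed $k$. We then show that this loss cannot be avoided by low-degree or sum-of-squares methods.

\subsection{Our Results}

We state the results informally here. Precise versions appear in Sections \ref{sec:learn}--\ref{sec:apps}.

\paragraph{Agnostic learning under every distribution.}
Suppose that each touchstone function has a $k$-party protocol of cost $c$, under every partition of the variables. We give a distribution-free agnostic learner that uses only random examples and has savings
\[
\frac{n}{2^k-1}-O\big(2^k(c+\log(1/\varepsilon))+\log n\big).
\]
If protocols are promised only for partitions into equal parts, the leading term is $n/(k2^{k-1})$. The underlying algorithm is deterministic, and its guarantee holds for adversarial sequences of examples. A prediction takes time $(2^c/\varepsilon)^{O(2^k)}\poly(n)$.

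The four touchstone classes of \cite{K} are as follows, with degree $d\le\log^{0.99}n$.
\begin{itemize}
\item \textbf{Classes 1 and 2.} Circuits with $n^{0.99}$ gates, or decision trees of that depth, built from degree-$d$ polynomial threshold functions (PTFs).
\item \textbf{Classes 3 and 4.} Circuits with $n^{1-\beta}$ gates, or decision trees of that depth, built from $\sym^+$ gates of degree $d$ and size $2^{n^\zeta}$, for constants $0<\zeta<\beta$.
\end{itemize}
For each class we obtain savings $(1-o(1))\,n/(2^{d+1}-1)$, even when $\varepsilon=2^{-n^{0.99}}$. For instance, circuits of $n^{0.99}$ quadratic threshold gates are learnable in time $2^{6n/7+o(n)}$.

\paragraph{A barrier for low-degree predictors.}
Fix $k$ and any partition. We exhibit a distribution, and a random concept of cost $k$, on which every predictor of degree $2^{o(n)}$ in the labels needs $2^{n-n/2^{k-1}-o(n)}$ examples. The savings of such predictors are thus at most twice ours.

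\paragraph{A barrier for communication lower bounds.}
The lower bound method of Babai, Nisan and Szegedy \cite{BNS} loses a factor of $2^k$, and gives nothing for $\log n$ players. It is a chain of Cauchy--Schwarz inequalities, so one may ask whether a longer argument of this kind could do better. The sum-of-squares (SoS) proof system formalizes the question, and we answer it up to a constant factor.
\begin{itemize}
\item For at least half of all functions, SoS of degree at most $n$ rules out protocols of cost $n/2^{k+1}-k-4$.
\item For no function does SoS of degree $D$ rule out protocols of cost $16n/2^k+2k(k+\log D)$.
\end{itemize}
In particular, a lower bound of $n^{\beta}$ against $\log n$ players requires degree $2^{\Omega(n^\beta/\log n)}$, whichever function one chooses.

\subsection{Applications}

\paragraph{Mistake-bound and exact learning.}
Classes 1--4 are learnable in the online mistake-bound model of \cite{ST}, deterministically and with the savings above. Hence they are exactly learnable from equivalence queries alone. The exact learner of \cite{K} is randomized, also uses membership queries, and has savings about $n^{0.99}$.

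\paragraph{Deterministic compression.}
Truth tables from Classes 1--4 can be deterministically compressed, in the sense of \cite{CKKSZ}, with the same savings. The compression algorithms of \cite{K} are randomized.

\subsection{Our Approach}

The predictor of \cite{K} multiplies labels over the corners of a combinatorial box, and it uses queries to obtain those labels. We instead find boxes among the examples already seen. A data structure maintains a sparse collection of them, chosen so that the argument of \cite{BNS} applies to \emph{any} sufficiently large set of points. A new point is predicted by a vote of the boxes that it would complete. We analyze the votes with a potential function, with no hybrid argument and no boosting.

\subsection{Related Results and Discussion}

For degree-one threshold gates, faster algorithms are known. Alman, Patel and Servedio \cite{APS} learn functions of a constant number of halfspaces in the realizable setting. Esfandiari and Hajiaghayi \cite{EH} agnostically learn functions of $n^{1-\beta}$ halfspaces in time $2^{O(n/\log\log n)}$. Like \cite{BKW}, they subtract one example from another, which relies on linearity. For degree two and above, we know of no published distribution-free agnostic learner with nontrivial savings for Classes 1--4. The learners of \cite{K2} use random examples, but succeed on average over the concept.

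Kothari and Livni \cite{KL} turn refutation algorithms into learners. Their reduction cubes the sample size, which would erase our savings.

Several ingredients are borrowed. The box norm bound is due to \cite{BNS,CT,Raz,VW}. Putting examples in bins and taking all pairs within a bin also appears in a certificate of \cite{EH}, as does the Fourier expansion that we use for threshold gates. Our rule for discarding examples is the clipping device of \cite{CO}. The SoS barrier uses the pseudo-expectation of Grigoriev \cite{G} and Schoenebeck \cite{S}, together with the local sparsity of random complexes, as in \cite{BHK}. The closest earlier barrier is that of Austrin and Risse \cite{AR}, who show for every function that low-degree SoS cannot prove strong circuit size lower bounds.

\paragraph{Room for improvement.}
Our savings are smaller than the $n/k$ that \cite{K} obtains in its easier model. Our barriers do not apply to all algorithms. They rest on expansion, which algebraic algorithms can sometimes defeat \cite{BLRS,HS}. They also concern only what follows from communication cost, and a particular gate type may offer more, as halfspaces do. Finally, for equal parts, a factor of $O(k)$ separates our savings from the barriers.

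\section{Extended Technical Overview}

\paragraph{Finding boxes without queries.}
Split the variables into blocks of $s,2s,4s,\dots,2^{k-1}s$ bits, where $s\approx n/(2^k-1)$. Two points that agree outside the first block form a $1$-box. Agreement is required on $n-s$ bits, so any set of many more than $2^{n-s}$ points contains many $1$-boxes.

A $1$-box is described by $n+s$ bits. Two of them form a $2$-box if they agree outside the second block, which again means agreement on $n-s$ bits. The doubling block lengths preserve this count at every level, so the pigeonhole principle keeps supplying boxes. We pair boxes only within small buckets. This keeps insertions fast, and stops crowded regions of the cube from dominating.

\paragraph{From boxes to predictions.}
Call the product of the labels on a box its \emph{sign}, and let $Z$ be the sum of the signs of the stored $k$-boxes. If the labels of many points correlate with a cheap protocol, then $k$ applications of Cauchy--Schwarz force $Z>0$.

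Now predict whichever label would increase $Z$, and store a point only when the prediction is wrong. Then $Z$ never becomes positive, so there cannot be many mistakes. A scaled version of the same vote handles arbitrary labels.

\paragraph{The barrier.}
Let player $k$ announce a random color of everything that player sees. Each other player then announces a sign, and the output is the product. Making this protocol compute $f$ means solving a system of parity equations.

In a contradictory set of equations, every forehead value that occurs must occur at least $2^{k-2}$ times. Such sets have short descriptions. With $O(n/2^k)$ bits of color, no small one is monochromatic. So the system looks solvable to SoS, whatever $f$ is.

\section{Preliminaries}

Logarithms are base two, and $\clip(z)$ is the point of $[-1,1]$ nearest to $z$. Running times refer to random-access machines.

\paragraph{Agnostic learning.}
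For a distribution over pairs $(x,y)\in\cube\times\{\pm1\}$, let $\opt=\sup_{f\in\cC}\E[yf(x)]$. A \emph{distribution-free agnostic learner} for $\cC$ receives $\varepsilon\in(0,1)$ and independent examples from an arbitrary such distribution. With probability at least $2/3$, it outputs $h:\cube\to\{\pm1\}$ with $\E[yh(x)]\ge\opt-\varepsilon$.

\paragraph{Gates.}
A degree-$d$ PTF is the sign of a real polynomial of degree $d$. A $\sym^+$ gate of degree $d$ and size $W$ is an arbitrary function of the value of a multilinear degree-$d$ polynomial, whose coefficients are integers of magnitude at most $W$.

\paragraph{Protocols and weight.}
In the NOF model, the variables are partitioned among the foreheads of $k\ge2$ players. Player $j$ sees every forehead but the $j$th. The players broadcast bits in $\{\pm1\}$, and the last bit is the output. The cost is the worst-case number of bits.

Fix an integer $s\ge1$ with $(2^k-1)s\le n$, and disjoint blocks $I_1,\dots,I_k\subseteq[n]$ with $|I_j|=2^{j-1}s$. Write $x=(x_1,\dots,x_k,w)$, where $w$ holds the variables outside the blocks.

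\begin{definition}[Weight]
A \emph{cylinder product} is a function $u=u_1\cdots u_k$, where each $u_j:\cube\to\mathbb{C}$ satisfies $|u_j|\le1$ and does not depend on $x_j$. The \emph{weight} of $f$ is the least value of $\sum_i|\lambda_i|$ over all expansions $f=\sum_i\lambda_iu^{(i)}$ into cylinder products.
\end{definition}

Weight is subadditive and submultiplicative. If each $I_j$ lies on forehead $j$, then the indicator of any transcript is a cylinder product. So a function of cost $c$ has weight at most $2^c$.

\section{Learning $k$-Party NOF Protocols from Examples}\label{sec:learn}

The main result of this section is an online algorithm. In round $t$ it sees $x_t$, predicts $\hat y_t\in[-1,1]$, and then sees $y_t\in\{\pm1\}$.

\begin{theorem}[Online learning]\label{thm:online}
Let $\Lambda\ge1$ be an integer, let $r$ be a power of two, and let $T=36\cdot4^k\Lambda^2r^4\,2^{n-s}$. There is a deterministic algorithm such that, for every sequence of $T$ examples and every $f:\cube\to[-1,1]$ of weight at most $\Lambda$,
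\[
\sum_{t\le T}y_tf(x_t)-\sum_{t\le T}y_t\hat y_t\le\frac{2T}{r}.
\]
Each round takes time $(2\Lambda r)^{O(2^k)}\poly(n)$.
\end{theorem}

We first build the data structure, then prove the theorem, and finally pass to random examples.

\subsection{The Box Table}

For $0\le j\le k$, a \emph{$j$-box} is a list
\[
B=\big((x_1^0,x_1^1),\dots,(x_j^0,x_j^1),\,x_{j+1},\dots,x_k,\,w\big)\qquad\text{with } x_i^0\ne x_i^1\text{ for all }i\le j.
\]
It has $2^j$ distinct \emph{corners} $B_\omega=(x_1^{\omega_1},\dots,x_j^{\omega_j},x_{j+1},\dots,x_k,w)$, for $\omega\in\{0,1\}^j$. A $0$-box is a point. The \emph{sign} of a box is the product of the labels at its corners.

For $j<k$, the \emph{key} of $B$ is the list with $x_{j+1}$ erased. Its length is
\[
n+(2^j-1)s-2^js=n-s .
\]
Two distinct $j$-boxes $B',B$ with the same key form a $(j+1)$-box $B'\sqcup B$. It takes $x_{j+1}^0$ from $B'$ and $x_{j+1}^1$ from $B$.

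The table has one parameter, an even integer $\mu\ge2$. Set $m_j=\mu^{2^j}/2$, so that $m_j=2m_{j-1}^2$. Boxes of the same dimension and key are grouped into buckets. The table starts empty, with a counter $Z=0$.

\medskip
\noindent\textbf{Algorithm 1.} $\mathrm{Insert}(B)$, for a $j$-box $B$ with its sign.
\begin{enumerate}
\item If $j=k$, store $B$, add its sign to $Z$, and return.
\item Find the newest bucket of $j$-boxes with the key of $B$. If there is none, or it already holds $m_{j+1}$ boxes, open a new one.
\item For each $B'$ in that bucket, call $\mathrm{Insert}(B'\sqcup B)$. Then store $B$ in the bucket.
\end{enumerate}

We only ever insert distinct labelled points. By induction on $j$, the stored $j$-boxes are then distinct: a box determines its two halves, and each pair is joined at most once. So every call in Step 3 is well defined.

\begin{lemma}[Votes]\label{lem:vote}
For every point $x$ not in the table there is an integer $v(x)$ such that inserting $x$ with label $y$ changes $Z$ by $y\,v(x)$. Computing $v(x)$ and inserting $x$ both take time $\mu^{O(2^k)}\poly(n)$.
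\end{lemma}
\begin{proof}
The boxes created by the insertion do not depend on $y$. Each has $x$ as exactly one of its corners, so its sign is $y$ times a product of earlier labels. At most $m_1\cdots m_j$ of them are $j$-boxes, and hence at most $\mu^{2^{k+1}}$ are created in all. Keys are looked up in a trie. To compute $v(x)$, insert $x$ with label $1$ and then undo the insertion.
\end{proof}

\begin{lemma}[Box inequality]\label{lem:box}
Let $M\ge4^k\mu^22^{n-s}$, and define $U_0=M$ and $U_j=U_{j-1}m_j/2$. Suppose that a set $A$ of at most $M$ points has been inserted, with labels $y(x)$. Put $a=2Z/U_{k-1}$. Then $a\ge-1$, and every cylinder product $u$ satisfies
\[
\Big|\sum_{x\in A}y(x)u(x)\Big|\le\frac{2M}{\mu}\,(a+3).
\]
\end{lemma}
\begin{proof}
We begin by counting. A bucket of $(j-1)$-boxes yields at most $m_j/2$ pairs per member. So, by induction, at most $U_j$ stored boxes have dimension $j$. For $1\le j\le k$,
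\[
\frac{U_{j-1}}{m_j}=M\cdot\frac{\mu^{2^j-2}}{4^{j-1}}\cdot\frac{2}{\mu^{2^j}}=\frac{8M}{4^j\mu^2}\ge2^{n-s}.
\]
There are at most $2^{n-s}$ keys, and each has at most one bucket that is not full. Hence there are at most $2U_{j-1}/m_j$ buckets of $(j-1)$-boxes.

For a function $\phi$ and a box $B$, let $\phi[B]$ be the product of the values $\phi(B_\omega)$, conjugated when $\omega$ has odd weight. Put $\phi_j=y\,u_{j+1}\cdots u_k$, and let $S_j$ be the sum of $\phi_j[B]$ over the stored $j$-boxes. Then $S_0$ is the sum that we must bound, and $S_k=Z$.

For a $(j-1)$-box $B$ we have $\phi_{j-1}[B]=u_j[B]\,\phi_j[B]$. The factor $u_j[B]$ has modulus at most one. It depends only on the key of $B$, since $u_j$ ignores $x_j$. Also $\phi_j[B']\,\overline{\phi_j[B]}=\phi_j[B'\sqcup B]$. Cauchy--Schwarz over the buckets $\mathcal{B}$ therefore gives
\begin{equation}\label{eq:cs}
|S_{j-1}|^2\le\frac{2U_{j-1}}{m_j}\sum_{\mathcal{B}}\Big|\sum_{B\in\mathcal{B}}\phi_j[B]\Big|^2
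\le\frac{2U_{j-1}}{m_j}\big(U_{j-1}+2\,\mathrm{Re}\,S_j\big).
\end{equation}
Set $a_j=m_jS_j/U_j$. For $j\ge1$ this equals $2S_j/U_{j-1}$, so $a_k=a$. Since $m_j=2m_{j-1}^2$, inequality \eqref{eq:cs} becomes
\[
|a_{j-1}|^2\le1+\mathrm{Re}\,a_j .
\]
The case $j=k$ shows that $a\ge-1$. If $\mathrm{Re}\,a_j\le a+3$, then $|a_{j-1}|\le\sqrt{a+4}\le a+3$. Downward induction gives $|a_0|\le a+3$, and $a_0=\mu S_0/(2M)$.
\end{proof}

\subsection{Online Learning}

\begin{proof}[Proof of Theorem \ref{thm:online}]
Call a round \emph{early} if its point has appeared fewer than $r^2$ times before, and \emph{late} otherwise. We bound the regret on each kind of round by $T/r$.

\emph{Early rounds.} Append the number of earlier appearances to $w$, using $2\log r$ bits. The points of the early rounds are now distinct, and $f$, which ignores the new bits, still has weight at most $\Lambda$. We use a table on $n+2\log r$ variables with $\mu=6\Lambda r$. The value $M=T$ meets the hypothesis of Lemma \ref{lem:box}.

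Let $\kappa=4\Lambda T/(\mu U_{k-1})$. In an early round, compute $z_t=\kappa\,v(x_t)$ and predict $\hat y_t=\clip(z_t)$. If $y_tz_t\ge1$, discard the example. Otherwise insert it.

In a discarded round, $y_t\hat y_t=1\ge y_tf(x_t)$. In an inserted round, $y_t\hat y_t\ge y_tz_t$. Expand $f$ into cylinder products, and apply Lemma \ref{lem:box} to the final table. Together with Lemma \ref{lem:vote}, this gives
\[
\sum_{\text{inserted}}y_tf(x_t)\le\frac{2\Lambda T}{\mu}\Big(3+\frac{2Z}{U_{k-1}}\Big)=\frac Tr+\kappa Z
=\frac Tr+\sum_{\text{inserted}}y_tz_t\le\frac Tr+\sum_{\text{inserted}}y_t\hat y_t .
\]

\emph{Late rounds.} We run online gradient descent \cite{Z} separately at each point $x$. Keep a value $\theta$, initially $0$. Predict $\theta$, and then replace it by $\theta'=\clip(\theta+y/r)$. Clipping cannot increase the distance to $f(x)$, so
\[
y\,(f(x)-\theta)\le\frac r2\Big((\theta-f(x))^2-(\theta'-f(x))^2\Big)+\frac1{2r}.
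\]
At most $T/r^2$ points have a late round. Telescoping bounds the regret by $\frac{T}{r^2}\cdot\frac r2+\frac T{2r}=\frac Tr$.

The time per round follows from Lemma \ref{lem:vote}.
\end{proof}

\subsection{Learning from Random Examples}

\begin{theorem}\label{thm:batch}
The functions $f:\cube\to[-1,1]$ of weight at most $\Lambda$ have a distribution-free agnostic learner with
\begin{itemize}
\item sample complexity $2^{n-s}\,4^k\Lambda^2\,\poly(1/\varepsilon)$,
\item time complexity $2^{n-s}\,(2\Lambda/\varepsilon)^{O(2^k)}\poly(n)$,
\item a hypothesis that can be evaluated in time $(2\Lambda/\varepsilon)^{O(2^k)}\poly(n)$.
\end{itemize}
\end{theorem}
\begin{proof}
We use the standard online-to-batch conversion. Let $r$ be the least power of two that is at least $8/\varepsilon$. Pick $t\in[T]$ uniformly, and run the online algorithm on $t-1$ random examples. Let $\hat h(x)$ be the prediction that it would make next on $x$. The next example is independent of the past, so Theorem \ref{thm:online} shows that the expected correlation of $\hat h$ is at least $\opt-2/r$.

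Choose $\eta$ uniformly from the midpoints of $r$ equal subintervals of $[-1,1]$, and let $h(x)=\mathrm{sign}(\hat h(x)-\eta)$, with $\mathrm{sign}(0)=1$. Then $|\E_\eta h(x)-\hat h(x)|\le1/r$. So $h$ has expected correlation at least $\opt-3\varepsilon/8$. Correlations lie in $[-1,1]$, so with probability at least $\varepsilon/20$ its correlation is at least $\opt-\varepsilon/2$.

Repeat this $O(1/\varepsilon)$ times. Estimate every candidate's correlation to within $\varepsilon/4$ on $O(\varepsilon^{-2}\log(2/\varepsilon))$ fresh examples, and output the best.
\end{proof}

\begin{theorem}[NOF protocols]\label{thm:nof}
Functions with $k$-party protocols of cost $c\ge1$ have a distribution-free agnostic learner running in time $2^{n-s+O(2^k(c+\log(1/\varepsilon)))}\poly(n)$, where
\begin{itemize}
\item $s=\lfloor n/(2^k-1)\rfloor$ if protocols exist under every partition,
\item $s=\lfloor n/(k2^{k-1})\rfloor$ if they exist under one known partition into equal parts.
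\end{itemize}
\end{theorem}
\begin{proof}
In both cases each $I_j$ can be placed on forehead $j$. Apply Theorem \ref{thm:batch} with $\Lambda=2^c$. If $s=0$, the trivial learner suffices.
\end{proof}

\section{Learning Randomized Protocols and Circuits}

Suppose that $f$ has a public-coin protocol with cost $c$ and error $1/3$. Take the majority of $O(\log(2/\varepsilon))$ runs, and average over the coins. The result is a $[-1,1]$-valued function within $\varepsilon/2$ of $f$ everywhere, of weight $2^{O(c\log(2/\varepsilon))}$. So Theorem \ref{thm:nof} holds for randomized protocols, with $c\log(2/\varepsilon)$ in place of $c$.

For circuits we bound the weight directly. The reason that degree $d$ matches $k=d+1$ players is the one used in \cite{HG,N}: every monomial misses some block.

\begin{lemma}\label{lem:gate}
Let $p$ be an integer polynomial of degree at most $k-1$, with $|p|\le P$ on $\cube$ for an integer $P\ge1$. For any $E\subseteq\mathbb{Z}$, the indicator of $p(x)\in E$ has weight at most $2P+1$. If $E$ is an interval, it has weight $O(\log(2P))$.
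\end{lemma}
\begin{proof}
Let $Q=2P+1$. Assign each monomial of $p$ to a block that it misses. This shows that $\exp(2\pi i\,\nu\,p(x)/Q)$ is a cylinder product for every $\nu$.

Now expand the indicator of $E\cap[-P,P]$ in the characters of $\mathbb{Z}_Q$. Each of the $Q$ coefficients has modulus at most one. For an interval and $1\le|\nu|\le P$, summing a geometric series bounds the coefficient at $\nu$ by $1/(2|\nu|)$.
\end{proof}

\begin{theorem}\label{thm:circuits}
Let $d\ge1$ and $1\le g\le n$. Consider circuits with $g$ gates, or decision trees of depth $g$, whose gates are degree-$d$ PTFs or degree-$d$ $\sym^+$ gates of size $W$. They have a distribution-free agnostic learner with savings
\[
\frac{n}{2^{d+1}-1}-O\Big(2^d\big(g\,(d\log n+\log W)+\log(1/\varepsilon)\big)\Big).
\]
\end{theorem}
\begin{proof}
Take $k=d+1$ and $s=\lfloor n/(2^k-1)\rfloor$. Evaluate a circuit in topological order, substituting the earlier answers into each gate. This turns it into a tree of depth $g$.

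A $\sym^+$ node has $P\le W(2n+1)^d$. A PTF is a halfspace in at most $(n+1)^d$ Boolean monomials. A halfspace in $m$ Boolean variables has integer weights of $O(m\log m)$ bits \cite{MTT}, so here $\log P\le n^{O(d)}$. By Lemma \ref{lem:gate}, the indicator of either outcome of any node has weight at most $Wn^{O(d)}$.

The tree is a signed sum of at most $2^g$ products, each of at most $g$ such indicators. Thus $\log\Lambda=O(g(d\log n+\log W))$, and Theorem \ref{thm:batch} applies.
\end{proof}

\paragraph{Remark.}
For Classes 1--4 we have $2^d=n^{o(1)}$ and $\log\Lambda\le n^{1-\Omega(1)}$. With $\varepsilon=2^{-n^{0.99}}$, the savings are $(1-o(1))\,n/(2^{d+1}-1)$, as claimed in the introduction.

\section{Barriers at $n/2^k$}

Both barriers rest on one counting lemma. Let $Y=Y_1\times\dots\times Y_\ell$, with $|Y|\le2^n$. A \emph{line} consists of a direction $j\in[\ell]$ and a value for every coordinate other than the $j$th. Each point lies on $\ell$ lines. For $A\subseteq Y$, let $\partial A$ be the set of lines that contain exactly one point of $A$.

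\begin{lemma}\label{lem:count}
\begin{enumerate}
\item On any $A\subseteq Y$, each coordinate takes at most $2^{1-\ell}|A|+|\partial A|$ values.
\item For $\theta\le1$, there are at most $(2^{\theta n}e^\ell)^e$ sets of size $e$ on which each coordinate takes at most $\theta e$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
First, a nonempty set $A$ with $\partial A=\emptyset$ has at least $2^\ell$ points. Indeed, its last coordinate takes at least two values, and induction on $\ell$ applies to each of the corresponding slices.

For the first claim, slice $A$ by the value of one coordinate. Each nonempty slice either has at least $2^{\ell-1}$ points, or has a line of $\partial A$ inside its hyperplane. Different slices give different lines.

For the second claim, list $\lfloor\theta e\rfloor$ values for each coordinate, in at most $2^{\theta en}$ ways. Then choose $e$ points from the resulting grid, which has at most $e^\ell$ points.
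\end{proof}

\subsection{Low-Degree Predictors}

A \emph{predictor of degree less than $R$} outputs a value in $[-1,1]$. For each choice of training points and test point, this value is a polynomial of degree less than $R$ in the training labels. Its dependence on the points is unrestricted. Any rule that reads fewer than $R$ labels is such a predictor. Our vote $v(x)$ has degree $2^k-1$ in the stored labels, although our learner also uses labels to decide what to store.

\begin{theorem}\label{thm:lowdeg}
For every partition into $k$ parts and every integer $R\ge2$, there are a set $S\subseteq\cube$ with
\[
|S|\ge\frac{2^{\,n-n/2^{k-1}}}{2R^k}-1
\]
and a random function $f$ of cost $k$ whose values on $S$ are uniform and $R$-wise independent. Given $m$ uniform examples from $S$ labelled by $f$, a predictor of degree less than $R$ has expected correlation at most $m/|S|$.
\end{theorem}
\begin{proof}
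View $\cube$ as the product of the $k$ foreheads, and let $\theta=2^{1-k}$. Call $A$ \emph{bad} if $1\le|A|\le R$ and $\partial A=\emptyset$. Keep each point independently with probability $2^{-\theta n}/(2R^k)$. By Lemma \ref{lem:count}, the expected number of surviving bad sets is at most $\sum_{e\ge1}2^{-e}=1$. Delete a point from each. Some outcome gives a set $S$ of the stated size with no bad subset.

Give every line an independent uniform sign, and let $f(x)$ be the product of the signs of the lines through $x$. Player $j$ knows the line in direction $j$, so $f$ has cost $k$.

Let $A\subseteq S$ with $1\le|A|\le R$. Some sign occurs exactly once in $\prod_{x\in A}f(x)$, so this product has mean zero. This proves independence. It also shows that the predictor's expected correlation is zero unless the test point is a training point, which has probability at most $m/|S|$.
\end{proof}

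\subsection{Sum-of-Squares Proofs}

We work with real polynomials in variables that square to one. A \emph{pseudo-expectation of degree $D$} is a linear functional $\pE$ on polynomials of degree at most $D$, with $\pE[1]=1$ and $\pE[q^2]\ge0$ whenever $\deg q\le D/2$. It satisfies an axiom $P=0$ if $\pE[Pq]=0$ whenever $\deg q\le D-\deg P$. Degree-$D$ SoS \emph{refutes} a system if no such functional satisfies all of its axioms.

We encode protocols directly. Fix a speaking order $\sigma\in[k]^c$ and a partition, and let $x_{-j}$ be the view of player $j$. The variable $p_{i,\pi_{<i},x_{-\sigma_i}}$ is the $i$th bit sent, given the transcript $\pi_{<i}$ so far and the speaker's view. The indicator that $x$ produces the transcript $\pi\in\{\pm1\}^c$ is
\[
P_\pi(x)=\prod_{i\le c}\frac{1+\pi_i\,p_{i,\pi_{<i},x_{-\sigma_i}}}{2}.
\]
The axioms are $P_\pi(x)=0$ for all $x$ and $\pi$ with $\pi_c\ne f(x)$. Let $\Sigma(f,\sigma)$ be the union of these systems over all partitions into $k$ parts, with separate variables for each partition. A proof that $f$ needs more than $c$ bits under some partition must, in particular, rule out $\Sigma(f,\sigma)$ for every $\sigma\in[k]^c$.

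\begin{theorem}\label{thm:sos}
Let $k\ge3$.
\begin{enumerate}
\item For every integer $D\ge k$, there is a speaking order $\sigma$ of length at most $16n/2^k+2k(k+\log D)$ such that, for every $f:\cube\to\{\pm1\}$, degree-$D$ SoS does not refute $\Sigma(f,\sigma)$.
\item For at least half of all $f$, and every $\sigma$ of length $1\le c\le n/2^{k+1}-k-4$, SoS of degree $2^kc$ refutes $\Sigma(f,\sigma)$.
\end{enumerate}
\end{theorem}

We need a known lemma, whose short proof we include. Write $\xi_V$ for the product of a set $V$ of variables. For a set $A$ of parity equations, let $\odd(A)$ be the set of variables that occur in an odd number of them.

\begin{lemma}[\cite{G,S}]\label{lem:gs}
Consider equations $\xi_{V_x}=f_x$, with $f_x\in\{\pm1\}$ and $|V_x|=\ell\le D$. Let $0<\delta\le1$ and $R=2D/\delta$. Suppose that every set $A$ of at most $R$ equations has $|\odd(A)|\ge\delta|A|$. Then some pseudo-expectation of degree $D$ satisfies all the equations.
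\end{lemma}
\begin{proof}
Call a set $V$ of at most $D$ variables \emph{derivable} if $V=\odd(A)$ for some $A$ with $|A|\le R/2$. The hypothesis makes $A$ unique. Set $\pE[\xi_V]=\prod_{x\in A}f_x$ if $V$ is derivable, and $\pE[\xi_V]=0$ otherwise.

Suppose that $V,V'$ are derived from $A,A'$, and that $|V\triangle V'|\le D$. Then $|A\triangle A'|\le R$, so the hypothesis gives $|A\triangle A'|\le D/\delta=R/2$. Hence $V\triangle V'$ is derivable, and $\pE[\xi_{V\triangle V'}]=\pE[\xi_V]\,\pE[\xi_{V'}]$. In particular, for $|V|\le D-\ell$, the set $V$ is derivable exactly when $V\triangle V_x$ is. So $\pE$ satisfies the equations.

Among sets of size at most $D/2$, having a derivable symmetric difference is an equivalence relation. Pick a representative $V_0$ of each class. For $q=\sum_Vq_V\xi_V$ of degree at most $D/2$,
\[
\pE[q^2]=\sum_{V_0}\Big(\sum_{V\sim V_0}q_V\,\pE[\xi_{V\triangle V_0}]\Big)^2\ge0.\qedhere
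\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sos}, part 1]
Set
\[
\ell=k-1,\qquad\delta=2^{1-\ell},\qquad R=2^\ell D,\qquad b=\lceil16n/2^k+2\ell\log R+4\rceil .
\]
In the order $\sigma$, player $k$ sends $b$ bits, and then players $1,\dots,\ell$ send one bit each. The length $c=b+\ell$ obeys the stated bound.

\emph{A coloring.} Fix a partition. Let $Y$ be the product of the first $\ell$ foreheads, and write $x=(y,z)$ with $y\in Y$. We claim that there is a coloring $\chi:Y\to\{\pm1\}^b$ under which every monochromatic set $A$ with $|A|\le R$ has $|\partial A|\ge\delta|A|$.

Color at random. A set that violates the inequality has size $e\ge2$. By Lemma \ref{lem:count}, each coordinate takes at most $2\delta e=8e/2^k$ values on it. It is monochromatic with probability $2^{-b(e-1)}\le2^{-be/2}$. By the second part of that lemma, the expected number of monochromatic violations is at most
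\[
\sum_{e=2}^{R}\big(2^{8n/2^k}R^\ell\,2^{-b/2}\big)^e\le\sum_{e\ge2}4^{-e}<1 .
\]
This proves the claim.

\emph{A parity system.} Introduce a variable $\xi_{L,z,\gamma}$ for each line $L$ of $Y$, each $z$, and each color $\gamma$. For every $x=(y,z)$, impose the equation
\[
\prod_{L\ni y}\xi_{L,z,\chi(y)}=f(x).
\]
Do this for every partition, with separate variables. Given a set $A$ of at most $R$ equations, group them by partition, by $z$ and by color. Different groups share no variable. Within a group, every line that contains exactly one of its points gives a variable that occurs once. So $|\odd(A)|\ge\delta|A|$, and Lemma \ref{lem:gs} supplies a pseudo-expectation $\pE$ of degree $D$.

\emph{The protocol.} We substitute for the protocol variables. Player $k$ sees $y$, and sends the constants $\chi(y)$. Player $j\le\ell$ sees $z$ and the line $L_j$ through $y$ in direction $j$, and reads a color $\gamma$ from the transcript. Player $1$ sends $\xi_{L_1,z,\gamma}$. Each later player $j$ sends $\xi_{L_j,z,\gamma}$ times the preceding transcript bit.

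Each protocol variable is thus replaced by a constant or a signed variable. Composing this substitution with $\pE$ gives a pseudo-expectation of degree $D$.

It remains to check an axiom $P_\pi(x)=0$, where $\pi_c=-f(x)$. If the first $b$ bits of $\pi$ differ from $\chi(y)$, then $P_\pi(x)$ becomes zero. Otherwise it becomes $Q=\prod_{j\le\ell}(1+\tau_j\xi_j)/2$, where $\xi_1,\dots,\xi_\ell$ are the variables of the equation for $x$. Here $\tau_1=\pi_{b+1}$ and $\tau_j=\pi_{b+j-1}\pi_{b+j}$ for $j>1$, so $\prod_j\tau_j=-f(x)$. Since $\xi_jQ=\tau_jQ$,
\[
\big(\xi_1\cdots\xi_\ell-f(x)\big)\,Q=-2f(x)\,Q .
\]
If $\deg q\le D-c$, then $\deg(Qq)\le D-b\le D-\ell$. As $\pE$ satisfies the equation for $x$, we conclude that $\pE[Qq]=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sos}, part 2]
Take $s=\lfloor n/(2^k-1)\rfloor$, $M=2^n$ and $\mu=2^{\lfloor s/2\rfloor-k}$. The bound on $c$ gives $\mu\ge2^{c+4}$. Insert all points of $\cube$ in a fixed order, with labels $f(x)$. For a random $f$, the quantity $a$ of Lemma \ref{lem:box} has mean zero and is at least $-1$. By Markov's inequality, $a\le1$ for at least half of all $f$. Fix such an $f$.

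Suppose that $\pE$ has degree $2^kc$ and satisfies the axioms for a partition that places each $I_j$ on forehead $j$. Since $\sum_\pi P_\pi(x)=1$ identically, the axioms give $\sum_\pi\pi_c\,\pE[P_\pi(x)]=f(x)$. Hence some $\pi$ has
\[
\Big|\pE\Big[\sum_xf(x)P_\pi(x)\Big]\Big|\ge2^{n-c}.
\]
Grouping factors by speaker writes $P_\pi=u_1\cdots u_k$, where $u_j(x)$ is an idempotent polynomial that does not depend on $x_j$.

Now repeat the proof of Lemma \ref{lem:box} with $\pE[S_j]$ in place of $S_j$. Only \eqref{eq:cs} needs checking. For a $(j-1)$-box $B$, the polynomials $u_j[B]$ and $\phi_j[B]$ are idempotent up to sign, and have degree at most $2^{k-1}c$. Cauchy--Schwarz holds for $\pE$ in this degree. An idempotent $q$ of this degree has $\pE[q^2]=1-\pE[(1-q)^2]\le1$. So both steps of \eqref{eq:cs} remain valid.

We obtain $2^{n-c}\le8\cdot2^n/\mu$, which contradicts $\mu\ge2^{c+4}$.
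\end{proof}

\section{Mistake-Bound Learning, Exact Learning, Compression}\label{sec:apps}

In the mistake-bound model, an adversary presents points labelled by an unknown concept, and the learner predicts each label before seeing it. As in \cite{ST}, the running time is the number of mistakes multiplied by the time per round.

\begin{theorem}\label{thm:mistake}
Boolean functions of weight at most $\Lambda$ have a deterministic learner that makes fewer than $M=64\cdot4^k\Lambda^2\,2^{n-s}$ mistakes, and takes time $(2\Lambda)^{O(2^k)}\poly(n)$ per round.
\end{theorem}
\begin{proof}
Use a table with $\mu=8\Lambda$. If $x$ is stored, predict its label. Otherwise predict the sign of $v(x)$, and insert $x$ only if that prediction is wrong. By Lemma \ref{lem:vote}, $Z$ never increases, so $a\le0$ throughout. If $M$ mistakes occurred, Lemma \ref{lem:box} would give
\[
M=\sum_{x\in A}y(x)f(x)\le\frac{2\Lambda M}{\mu}\cdot3=\frac{3M}{4},
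\]
which is impossible.
\end{proof}

\begin{theorem}
Each of Classes 1--4 has deterministic algorithms, with savings $(1-o(1))\,n/(2^{d+1}-1)$, for
\begin{enumerate}
\item learning in the mistake-bound model,
\item exact learning from equivalence queries alone,
\item compressing a truth table, in time $2^{O(n)}$, into a circuit that computes it exactly. Here the savings refer to the size of the circuit.
\end{enumerate}
\end{theorem}
\begin{proof}
The first item follows from Theorem \ref{thm:mistake} and the weight bound in the proof of Theorem \ref{thm:circuits}.

For the second, present the current predictor as the hypothesis, and update it in place on each counterexample.

For the third, find counterexamples by scanning the truth table. The final table occupies $2^{n-s}(2\Lambda)^{O(2^k)}\poly(n)$ bits, and a prediction takes $(2\Lambda)^{O(2^k)}\poly(n)$ steps. Replacing each memory access by a multiplexer gives a circuit of size $2^{n-s}(2\Lambda)^{O(2^k)}\poly(n)$.
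\end{proof}

\end{document}
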